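# THE AREA–LOAD LAW FOR PLANE ELASTIC CONTACT WITH A GAUSSIAN ROUGH SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frictionless contact of a homogeneous elastic half-plane with a rigid support is studied. The profile of the support is a stationary Gaussian process with finite mean square slope. For every such profile we prove that the ratio of the contact area $A$ to the normalized load $q$ tends to infinity as $q\to0$. If the covariance is $o(1/\log^2|x|)$ and the slope is Hölder continuous in mean square of order greater than $1/2$, then $A\sim q\sqrt{(2/\pi)\log(1/q)}$. Under the same decay condition, for a spectral density comparable to $(1+|k|)^{-3-2\beta}$ with $0<\beta\le1/2$, the power $1/2$ of the logarithm is replaced by $3\beta/(2+2\beta)+o(1)$.

*Key words and phrases.* Contact problem, duality method, sensitivity functional, rough surface, contact area.

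## Introduction

In duality methods for contact problems the Lagrange multiplier is the contact pressure. Namm and Woo [15] approach it, in plane elasticity, through the sensitivity functional, that is, the least energy as a function of a possibly irregular gap. We ask what this multiplier looks like when the gap is random.

The basic prediction for rough bodies is Archard's law [1, 11]: under light load the true contact area is proportional to the load. For Gaussian surfaces it was derived by Bush, Gibson and Thomas [4], who neglect the interaction of asperities, and by Persson [16], who uses a diffusion approximation. Computations are reported in [17, 19]. For the plane problem the closest works are an asperity model of Greenwood, Putignano and Ciavarella [10] and the simulations of van Dokkum et al. [9], in which the proportionality factor varies with the load.

We treat the plane problem with the full elastic interaction. We show that the ratio of area to load diverges under light load for every stationary Gaussian profile with finite mean square slope (Theorem 3). When the covariance is $o(1/\log^2|x|)$, the dual problem gives the loads of the individual asperities. This yields the exact area law for profiles with more than $3/2$ derivatives (Theorem 7). For rougher profiles with a power spectrum it yields a different power of the logarithm (Theorem 8).

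The dual principle for a half-space is due to Kalker and van Randen [13]. Reducing small contacts to their capacities is an idea from homogenization [5, 7], where the small obstacles are prescribed in advance. The identity used in Theorem 6 is familiar from the theory of equilibrium measures [8].

## 1. Plane contact problem with a rough support

Consider a homogeneous elastic half-plane pressed without friction, with mean pressure $\bar p$, against a rigid support with profile $h(x)$. The pressure and the normal displacement $u$ are related by $p=\bar p+\frac12E^*\Lambda u$, where $\Lambda$ has the symbol $|k|$ and $E^*$ is the contact modulus [12]. This also holds for an anisotropic material, since a positive even symbol of degree one is a multiple of $|k|$.

Let $h$ be a centered stationary Gaussian process with covariance $K(x)=\int e^{ikx}S(dk)$ and root mean square slope $\sigma\in(0,\infty)$. We remove a random constant from $h$ and rescale heights, abscissas and pressures, so that
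$$S(\{0\})=0,\qquad \int S(dk)=\int k^2S(dk)=1,\tag{1}$$
and $p=q+\Lambda u$ with $q=2\bar p/(E^*\sigma)$. Condition (1) is assumed throughout. Denote
$$\ell=\log(1/q).$$
Constants $c,C>0$ do not depend on $q$, and asymptotic symbols refer to $q\to0$.

A random variable $X$ on the path space is identified with the stationary process $X(x)$ obtained by shifts. We write $\|X\|_n$ for its norm in $L_n(\mathbf P)$, and $\mathcal G$ for the closed linear span of the variables $h(x)$. The operator $\Lambda$ is defined in $L_2(\mathbf P)$ by the spectral theorem. Elements of its domain $W$ have paths in $H^1_{loc}$, and $\|X'\|_2=\|\Lambda X\|_2$.

The operator $\Pi_s=e^{-s\Lambda}$ is the convolution with $s/(\pi(s^2+x^2))$. The operator $G_\varepsilon=(\varepsilon+\Lambda)^{-1}$ is the convolution with
$$G_\varepsilon(x)=\frac1\pi\int_0^\infty\frac{se^{-s}\,ds}{s^2+\varepsilon^2x^2}.\tag{2}$$
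This kernel decreases in $|x|$, has integral $1/\varepsilon$, and equals $\frac1\pi\log\frac1{\varepsilon|x|}+O(1)$ for $\varepsilon|x|\le1$.

Let $Y\in W$. From $\Lambda Y=\lim_{s\to0}s^{-1}(Y-\Pi_sY)$ we obtain
$$\mathbf E[\varphi(Y)\Lambda Y]\ge0\quad\text{if $\varphi$ is nondecreasing and }\varphi(Y)\in L_2,\tag{3}$$
$$\mathbf E[X\Lambda Y]=-\sup_{s>0}s^{-1}\mathbf E[X\Pi_sY]\quad\text{if }X\in L_2,\ X,Y\ge0,\ XY=0.\tag{4}$$

**Definition 1.** A solution of the contact problem with load $q>0$ is an element $u\in W$ such that
$$u\ge h,\qquad p=q+\Lambda u\ge0,\qquad p\,(u-h)=0.\tag{5}$$
The contact area per unit length is $A=\mathbf P(u=h)$.

We use two facts about a standard Gaussian measure $\gamma$ on $\mathbb R^n$ and a concave function $\varphi$ (see [3]). By Prékopa's theorem, $s\mapsto\gamma(\varphi\ge s)$ is log-concave. By the Brascamp–Lieb inequality, the variance of a linear function under the probability measure proportional to $\varphi^+\gamma$ does not exceed its variance under $\gamma$.

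**Theorem 1.** *Problem (5) has a unique solution, and the following assertions hold.*

(i) *$\|p\|_n\le\|q+\Lambda h\|_n$ for $2\le n<\infty$, and $p$ is nondecreasing in $q$.*

(ii) *Under the probability measure $(p/q)\mathbf P$, every $\xi\in\mathcal G$ has variance at most $\mathbf E\xi^2$.*

(iii) *The function defined by $T(0)=A$ and $T(s)=\mathbf P(p\ge s)$ for $s>0$ is log-concave on $[0,\infty)$. Moreover, $A\,\mathbf Ep^2\le2q^2$.*

**Proof.** For two solutions, the difference $z=u-\tilde u$ satisfies $\mathbf E[z\Lambda z]=\mathbf E[z(p-\tilde p)]\le0$. Hence $z$ is shift invariant and $p=\tilde p$. Then $0=\mathbf E[p|z|]=q\mathbf E|z|$, which proves uniqueness.

Let $r\ge1$, $\varepsilon=1/r$ and $F=q+\Lambda h$. The mapping
$$w\mapsto G_{r+\varepsilon}\big(F+r\min\{w,0\}\big)\tag{6}$$
is an order preserving contraction in every $L_n$. Its fixed point $w_r$ is nondecreasing in $q$ and satisfies
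$$(\varepsilon+\Lambda)w_r+p_r=F,\qquad p_r=rw_r^+.\tag{7}$$
Multiplying by $p_r^{n-1}$ and using (3), we get $\|p_r\|_n\le\|F\|_n$.

Set $h_r=\Lambda G_\varepsilon h$ and $u_r=h_r-w_r$. Then $h_r\to h$ in $\mathcal G$, and
$$(\varepsilon+\Lambda)u_r=p_r-q,\qquad u_r\ge h_r-p_r/r,\qquad u_r<h_r\ \text{ where }p_r>0.$$
Multiplication by $(u_r^+)^2$ gives $q\mathbf E(u_r^+)^2\le\mathbf E[p_rh_r^2]$. Thus $u_r$ is bounded in $W$. A weak limit point $(u,p)$ of $(u_r,p_r)$ satisfies the first two relations in (5). By weak lower semicontinuity,
$$\mathbf E[pu]=q\mathbf Eu+\mathbf E[u\Lambda u]\le\liminf\mathbf E[p_ru_r]\le\mathbf E[ph].$$
So $u$ is the solution, and the whole family converges weakly. This proves (i).

We show that $p_r\to p$ strongly. Let $g=u-h$. Since $(\varepsilon+\Lambda)g\ge-F$, the image of $-g$ under (6) is at least $-g$. Therefore $w_r\ge-g$, and in particular $A\le\mathbf P(w_r\ge0)$. The negative parts $w_r^-$ lie between $0$ and $g$ and tend weakly to $g$, so they tend to $g$ in $L_2$.

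By (7) and (3), $\mathbf Ep_r^2\le\mathbf E[p_rF]+\mathbf E[p_r\Lambda w_r^-]$. Hence (4) gives, for each $s>0$,
$$\limsup\mathbf Ep_r^2\le\mathbf E[pF]-s^{-1}\mathbf E[p\Pi_sg].$$
The infimum of the right side is $\mathbf E[p(F+\Lambda g)]=\mathbf Ep^2$, and strong convergence follows.

Let $\mathcal C$ be the closure in $L_2$ of the variables $\varphi(\xi_1,\dots,\xi_n)$, where $\varphi$ is concave and Lipschitz and $\xi_i\in\mathcal G$. This convex cone contains $F$ and is preserved by shifts and by $\min\{\cdot,0\}$. Hence it is preserved by (6), and $w_r\in\mathcal C$. The two quoted facts pass to limits in $L_2$, first to $w_r$ and then to $p$. Together with $A\le\mathbf P(w_r\ge0)$, this proves (ii) and the log-concavity of $T$.

Finally, $T(s)-Ae^{-As/q}$ has zero integral and, by log-concavity, can change sign only from plus to minus. Therefore $\mathbf Ep^2=2\int_0^\infty sT(s)\,ds\le2q^2/A$. □

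Let $\varrho\ge0$ be a square integrable process with mean $q$, jointly stationary with $h$. Denote $N(\varrho)=\|\Lambda^{-1/2}(\varrho-q)\|_2^2\in[0,\infty]$. For $v\in W$ with $v\ge h$, the Cauchy–Schwarz inequality gives
$$D(\varrho):=\mathbf E[\varrho h]-\tfrac12N(\varrho)\le q\mathbf Ev+\tfrac12\mathbf E[v\Lambda v].\tag{8}$$
Equality holds for $\varrho=p$ and $v=u$. The common value is the sensitivity functional of our problem, and $p$ maximizes the dual functional $D$. Notice also that
$$N(p)=\mathbf E[u\Lambda u]\ge\mathbf E[p\,G_\varepsilon p]-q^2/\varepsilon,\qquad \mathbf E[ph]=q\mathbf Eu+N(p).\tag{9}$$

## 2. Failure of proportionality

In this section no decay of $K$ is assumed, and all constants are absolute.

**Theorem 2.** *For every $q>0$ it holds that $N(p)\le4q$.*

**Proof.** Set $d(q)=N(p)/q$ and $e(q)=\mathbf E[ph]/q$. Let $(u_1,p_1)$ and $(u_2,p_2)$ correspond to the loads $q$ and $2q$. By Theorem 1(i), the density of $(p_1/q)\mathbf P$ with respect to $(p_2/2q)\mathbf P$ lies in $[0,2]$, so its variance is at most one. Theorem 1(ii) and the Cauchy–Schwarz inequality give $e(q)-e(2q)\le1$.

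On the other hand, $e(q)=\mathbf Eu_1+d(q)$, and
$$e(2q)\le\frac{\mathbf E[p_2u_1]}{2q}\le\mathbf Eu_1+\sqrt{d(q)d(2q)/2}.$$
Thus $d(q)\le1+\sqrt{d(q)d(2q)/2}$, and $d(2q)\le4$ implies $d(q)\le4$.

Taking $\varrho=p$ and $v=h$ in (8) and using $\mathbf Eu\ge0$, we get $N(p)\le\mathbf E[h\Lambda h]\le1$. So the assertion holds for $q\ge1/4$, and by induction for all $q$. □

**Theorem 3.** *For every profile satisfying (1), every $q\le1/2$ and every $k_1>0$,*
$$\Big(\frac qA\Big)^2\le3\int_{|k|>k_1}k^2S(dk)+\frac C{\sqrt\ell}\Big(1+\int_{|k|\le k_1}k^4S(dk)\Big)^{1/2}.\tag{10}$$
*In particular, $A/q\to\infty$ as $q\to0$.*

**Proof.** Up to sign, $u'$ is the ergodic Hilbert transform of $p$. This transform is bounded in $L_n$ for $1<n<\infty$ [6], so $f=p+iu'$ has all moments. Since $\Lambda f=if'$, stationarity gives
$$\frac d{ds}\mathbf E(\Pi_sf)^3=-i\,\mathbf E\big((\Pi_sf)^3\big)'=0.$$
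We have $\Pi_sf\to q$ as $s\to\infty$. Taking real parts, we obtain
$$\mathbf Ep^3=q^3+3Q,\qquad Q=\mathbf E[p\,u'^2].\tag{11}$$

Write $h'=z+z_2$, where $z$ contains the frequencies $|k|\le k_1$. Reflection of the $x$ axis preserves the law of $h$, fixes $p(0)$ and changes the sign of $z_2(0)$. Hence $\mathbf E[pz_2]=0$, and Theorem 1(ii) gives $\mathbf E[pz_2^2]\le q\mathbf Ez_2^2$. Since $u'=h'$ almost everywhere on the contact set, $Q=\mathbf E[pu'z]+\mathbf E[pu'z_2]$. It follows that
$$Q\le q\mathbf Ez_2^2+2\mathbf E[pzu'].\tag{12}$$

Let $b^2=1+\int_{|k|\le k_1}k^4S(dk)$. The Gaussian variables $z$ and $(z(0)-z(x))/x$ have variance at most $b^2$. For each such variable $\zeta$,
$$\big\|(|\zeta|-4b\sqrt\ell)^+\big\|_4\le Cbq^2.\tag{13}$$
Also $\|p\|_4\le C$, and $\|\Pi_{1/2}u'\|_2^2\le\|\Pi_{1/2}p\|_2^2=\mathbf E[p\Pi_1p]$. Therefore
$$\mathbf E[pz\,\Pi_1u']=\mathbf E[\Pi_{1/2}(pz)\,\Pi_{1/2}u']\le Cb\big(\sqrt\ell\,\mathbf E[p\Pi_1p]+q^2\big).\tag{14}$$

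For $0<\delta<1$ we have $(\Pi_\delta-\Pi_1)u'=\int\kappa_\delta(x)p(x)\,dx$, where
$$\kappa_\delta(x)=\frac1\pi\Big(\frac x{\delta^2+x^2}-\frac x{1+x^2}\Big),\qquad|x\kappa_\delta(x)|\le\frac1{\pi(1+x^2)}.$$
This kernel is odd, so by stationarity
$$\mathbf E[pz(\Pi_\delta-\Pi_1)u']=\frac12\int\kappa_\delta(x)\,\mathbf E\big[p(0)p(x)(z(0)-z(x))\big]dx.$$
By (13) this expression obeys the bound in (14). Sending $\delta$ to zero, we get the same bound for $\mathbf E[pzu']$.

Restricting the integral in (2) to $s\le1$ and using the concavity of the logarithm, we find
$$G_q(x)\ge c\log\Big(1+\frac{q^{-2}}{1+x^2}\Big)\ge\frac{c\,\ell}{1+x^2}.$$
Now (9) and Theorem 2 give $\mathbf E[p\Pi_1p]\le Cq/\ell$. By (11) and (12), $\mathbf Ep^3\le q(3\mathbf Ez_2^2+Cb/\sqrt\ell)$. Hölder's inequality $q^3\le A^2\mathbf Ep^3$ proves (10). For the last assertion, let $q\to0$ and then $k_1\to\infty$. □

## 3. The duality method

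From now on the profile is fixed, and we assume that
$$K(x)\log^2|x|\to0\quad\text{as }|x|\to\infty.\tag{15}$$
Then $K(x)<1$ for $x\ne0$, and $K(x)=1-x^2/2+o(x^2)$ at zero. Under these conditions Pickands' theorem [14, Theorem 12.2.9] states that, for fixed $a>0$,
$$\mathbf P\Big(\max_{[0,a]}h>t\Big)\sim\frac a{2\pi}e^{-t^2/2},\qquad t\to\infty.\tag{16}$$

For the cells $I_j=[j,j+1]$ we set
$$M_j=\max_{I_j}h,\qquad P_j=\int_{I_j}p\,dx,\qquad Y_j=\frac\pi\ell(M_j-t)^+,$$
where $t=t(q)$ is defined by $\mathbf EY_0=q$. Denote
$$B=\{M_0>t\},\qquad\mu=\frac1{2\pi}e^{-t^2/2},\qquad m=\frac\pi{\ell t}.$$
It follows from (16) that
$$\mathbf P(B)\sim\mu,\qquad\mathbf EY_0^n\sim n!\,\mu m^n,\qquad q\sim\mu m,\qquad t^2\sim2\ell.\tag{17}$$
Given $B$, the variable $Y_0/m$ converges in law to an exponential variable with mean one.

**Theorem 4.** *Let (15) hold. Then $\mathbf E[Y_0Y_j]=o(qm)$ for every fixed $j\ge1$. There is $j_0$ such that, for small $q$,*
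$$\sup_{j\ge j_0}|\operatorname{Cov}(Y_0,Y_j)|\le q^{7/4},\qquad\sup_{j>q^{-1/2}}|\operatorname{Cov}(Y_0,Y_j)|=o(q^2/\ell).$$
*Consequently, uniformly in $n$,*
$$\operatorname{Var}(Y_1+\dots+Y_n)\le Cnqm+o(n^2q^2/\ell).\tag{18}$$

**Proof.** By (16),
$$\mathbf P(M_0>t,M_j>t)\le\sum_{i=0}^j\mathbf P(M_i>t)-\mathbf P\Big(\max_{[0,j+1]}h>t\Big)=o(\mu).$$
Hölder's inequality and (17) give the first assertion.

Let $\rho=\sup_{|x|\ge j-1}|K(x)|$. For $s\in[0,1]$, take jointly Gaussian copies of $h|_{I_0}$ and $h|_{I_j}$ with cross-covariance $sK(x-y)$, and let $X_s,Z_s$ be their maxima. For a smooth nondecreasing Lipschitz function $\varphi$, the Gaussian interpolation formula gives
$$\Big|\frac d{ds}\mathbf E[\varphi(X_s)\varphi(Z_s)]\Big|\le\rho\,\mathbf E[\varphi'(X_s)\varphi'(Z_s)].\tag{19}$$
To justify this, replace each maximum by $\lambda^{-1}\log\sum_ie^{\lambda h(x_i)}$, whose gradient is a probability vector, and pass to the limit in the integrated inequality.

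Take $\varphi(v)=(1+e^{-2t(v-t)})^{-1}$. Then $\varphi'\le2t\varphi$. By (16), $\mathbf P(M_0>v)\le C\mu e^{t(t-v)}$ for all $v$, and hence $\mathbf E\varphi(M_0)\le C\mu$. Gronwall's inequality gives
$$\mathbf E[\varphi(X_s)\varphi(Z_s)]\le C\mu^2e^{4t^2\rho}.$$
Now apply (19) to smooth approximations of $(v-t)^+$ with derivative at most $2\varphi$. We obtain
$$|\operatorname{Cov}(Y_0,Y_j)|\le Cq^2t^2\rho\,e^{4t^2\rho}.$$
Choose $j_0$ so that $\rho\le1/50$ for $j\ge j_0$. For $j>q^{-1/2}$, condition (15) gives $\rho=o(\ell^{-2})$. Both bounds follow from $t^2\sim2\ell$, and summation gives (18). □

**Theorem 5.** *Let (15) hold. Then*
$$\mathbf E(P_0-Y_0)^2=o(\mu m^2),\qquad\mathbf E[P_0;B^c]=o(q).\tag{20}$$
*The mean gap $\bar g=\mathbf E(u-h)$ satisfies $q\sim\bar g^{-3}e^{-\bar g^2/2}$.*

**Proof.** Set $\varepsilon=q\ell$. Notice that $(\ell/\pi)\mathbf EY_0^2\sim2q/t$ and $q^2/\varepsilon=o(q/t)$.

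*A trial pressure.* In every cell choose, by the same measurable rule, an interval of length $\ell^{-4}$ containing a maximum point of $h$. Let $\varrho^*$ spread the load $Y_j$ uniformly over the interval chosen in $I_j$. On this interval $M_j-h\le\ell^{-2}\|h'\|_{L_2(I_j)}$. The $L_n(\mathbf P)$ norm of $\|h'\|_{L_2(I_0)}$ is at most $\sqrt n$. Hölder's inequality with $n=\lceil\ell\rceil$ gives
$$\mathbf E\int_{I_0}\varrho^*(M_0-h)\,dx\le\ell^{-2}\sqrt n\,\|Y_0\|_1^{1-2/n}\|Y_0\|_2^{2/n}=o(q/t).\tag{21}$$

Group the cells into blocks of $L=\lfloor\ell^{-1/4}/q\rfloor$ cells, and let $\Sigma$ be the sum of the $Y_j$ over a block. By (18), $\operatorname{Var}\Sigma=o(q^2L^2/\ell)$. Call a block good if $|qL/\Sigma-1|\le\delta$, and bad otherwise. We can choose $\delta\to0$ so slowly that a block is bad with probability $o(1/\ell)$.

Set $\varrho=(qL/\Sigma)\varrho^*$ on good blocks and $\varrho=q$ on bad ones. Every block then carries the load $qL$. After an independent uniform shift in $[0,L)$, the pair $(h,\varrho)$ is stationary. Expectations for the shifted processes are the averages $\langle\cdot\rangle=L^{-1}\mathbf E\int_0^L\cdot\,dx$.

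We estimate the linear part of $D(\varrho)$. We have $\mathbf E[\Sigma;\text{bad}]=o(qL)$, and $Y_j^2\le\lambda mY_j+Y_j^3/(\lambda m)$ for every $\lambda>0$. Hence $\mathbf E[\sum Y_j^2;\text{bad}]=o(L\mu m^2)$. By (21), good blocks contribute $(2+o(1))q/t$ to $\langle\varrho(h-t)\rangle$. The contribution of bad blocks is at most $q(t\mathbf P(\text{bad})+\mathbf P(\text{bad})^{1/2})=o(q/t)$ in absolute value. Thus
$$\langle\varrho(h-t)\rangle=(2+o(1))q/t.\tag{22}$$

Next we estimate $N(\varrho)$. The function $\Phi(x)=\int_0^x(\varrho-q)$ vanishes at the ends of the blocks and on bad blocks. If $[0,L]$ is good, then on it
$$\Phi(x)=\frac{qL}\Sigma\Big(\int_0^x\varrho^*-\frac xL\Sigma\Big).$$
So (18) gives $\langle\Phi^2\rangle\le CLqm+o(L^2q^2/\ell)=o(\ell^{-3/2})$. We use the inequalities $|k|^{-1}\le(\varepsilon+|k|)^{-1}+\varepsilon k^{-2}$ and $0\le\varrho\le(1+\delta)\varrho^*+q$. They yield
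$$N(\varrho)\le\langle\varrho\,G_\varepsilon\varrho\rangle+\varepsilon\langle\Phi^2\rangle\le(1+\delta)^2\langle\varrho^*G_\varepsilon\varrho^*\rangle+o(q/t).$$

The mean of $G_\varepsilon$ over any interval of length $\ell^{-4}$ is at most $(1+o(1))\ell/\pi$. Therefore the interaction of a cell with itself contributes at most $(2+o(1))q/t$. By Theorem 4, pairs of cells with index difference between $1$ and $q^{-1/2}$ contribute $o(\ell qm)+O(\ell q^{5/4})=o(q/t)$. More distant pairs contribute at most $2q^2/\varepsilon$. Hence $N(\varrho)\le(2+o(1))q/t$. From (8) and (22) we conclude that
$$D(p)-qt\ge(1-o(1))q/t.\tag{23}$$

*The true pressure.* Write $G_\varepsilon(1)=\gamma\ell/\pi$, so that $\gamma\to1$. Keeping only the interaction within cells in (9), we get $N(p)\ge(\gamma\ell/\pi)\mathbf EP_0^2-q^2/\varepsilon$. Completing the square gives
$$D(p)-qt\le\frac{\ell}{2\pi\gamma}\mathbf EY_0^2+o(q/t)-\frac{\gamma\ell}{2\pi}\mathbf E\Big(P_0-\frac{Y_0}\gamma\Big)^2-\mathbf E[P_0(t-M_0)^+]-\mathbf E\int_{I_0}p(M_0-h).$$
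The first term on the right is $(1+o(1))q/t$. By (23), each of the three subtracted terms is $o(q/t)$.

This proves the first relation in (20). The Cauchy–Schwarz inequality then gives $\mathbf E[P_0;B]\sim q$, which is the second relation.

We also obtain $D(p)-qt\sim q/t$ and $\mathbf E[p(h-t)]\sim(\ell/\pi)\mathbf E[P_0Y_0]\sim2q/t$. Hence $N(p)\sim2q/t$, and (9) gives $\bar g=t+o(1/t)$. It remains to note that $q\sim\mu m\sim t^{-3}e^{-t^2/2}$. □

## 4. The contact area under light load

In addition to (15), assume that for some $\beta\in(0,1]$
$$\mathbf E(h'(x)-h'(0))^2\le C|x|^{2\beta}.\tag{24}$$
Fix $\alpha\in(0,\beta)$. By the theorems of Kolmogorov and Fernique [2], the norm of $h$ in $C^{1,\alpha}$ on a bounded interval has a Gaussian tail.

**Definition 2.** An event depending on $q$ is called typical if its conditional probability given $B$ tends to one.

**Theorem 6.** *Let (15) and (24) hold. On a typical event, $p_0=p\,1_{I_0}$ has a finite essential supremum $Z$ and vanishes outside an interval $J_0\subset I_0$. On this event there is a function $V$ on $J_0$ such that*
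$$V(s)-V(x)=(1+o(1))\,t(x-s)+O(|x-s|^\alpha\log\ell),\tag{25}$$
$$p_0^2+V^2=(1+o(1))\frac2\pi tP_0+O(Z^{1-\alpha}P_0^\alpha\log\ell)\quad\text{a.e. on }\{p_0>0\},\tag{26}$$
*with uniform deterministic error bounds. Moreover,*
$$Z\le C(tP_0)^{1/2}+C(P_0^\alpha\log\ell)^{1/(1+\alpha)},\qquad\operatorname{osc}_{I_0}u\le Cm\log^2\ell.\tag{27}$$

**Proof.** Let $J=[-1,2]$. Take a grid of $O(\ell^2)$ points in $I_0$ with spacing at most $\ell^{-2}$, and let $x_0$ be the grid point where $h$ is largest. We have $\mathbf P(\max_{I_0}|h'|>\ell)=o(\mu)$ and $\mathbf P(M_0>t+1)=o(\mu)$. So typically $t-1/\ell<h(x_0)\le t+1$.

For each grid point $x$, $\mathbf P(h(x)>t-1/\ell)\le C\mu$. Summing over the grid gives the following rule.

(R) *Attach to each grid point $x$ an event independent of $h(x)$, with probability $o(\ell^{-2})$ uniformly in $x$. Then typically the event attached to $x_0$ does not occur.*

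The process $h-h(x)K(\cdot-x)$ is independent of $h(x)$. Hence, typically,
$$h=h(x_0)K(\cdot-x_0)+\omega,\qquad\|\omega\|_{C^{1,\alpha}(J)}\le\log\ell.\tag{28}$$

Theorems 1 and 3 give $\mathbf Eu'^2\le\mathbf Ep^2\le Cq$. The processes $u'$ and $p-q$ have the same spectral measure, so $\mathbf E(u(1)-u(0))^2=\operatorname{Var}P_0\le C\mu m^2$. By Markov's inequality, typically,
$$\int_Ju'^2dx+\int_{\mathbb R}\frac{p(s)\,ds}{1+s^2}+|u(1)-u(0)|\le m\log\ell.\tag{29}$$

In particular $\operatorname{osc}_Ju\le1$, so $h>t-1$ at every contact point in $J$. By (28), all these points lie in $J_0=[x_0-\eta,x_0+\eta]$ for a deterministic $\eta\to0$. The same is true of the maximum points of $h$ on $I_0$. By (16), for fixed $a>0$ the conditional probability of a maximum point within distance $a$ of the ends of $I_0$ is at most $2a+o(1)$. Therefore typically $J_0\subset I_0$.

Set $u_0(x)=-\frac1\pi\int p_0(s)\log|x-s|\,ds$ and $v=u-u_0$. In the sense of distributions, $u''=-\Lambda p$ and $u_0''=-\Lambda p_0$. Thus on $I_0$
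$$0\le v''(x)=\frac1\pi\int_{\mathbb R\setminus J}\frac{p(s)\,ds}{(x-s)^2}\le Cm\log\ell.\tag{30}$$
Let $V=h'-v'$. Since $K''$ is continuous and $K''(0)=-1$, relations (28) and (30) give (25).

Let $H$ be the Hilbert transform, with kernel $1/(\pi(x-s))$. Almost everywhere on $\{p_0>0\}$ we have $u'=h'$, that is, $Hp_0=-V$. The function $p_0$ belongs to $L_n(\mathbb R)$ for every finite $n$. So Tricomi's identity $(Hp_0)^2-p_0^2=2H(p_0Hp_0)$ applies [18]. On $\{p_0>0\}$ it takes the form
$$p_0(x)^2+V(x)^2=\frac2\pi\int p_0(s)\frac{V(s)-V(x)}{x-s}\,ds.$$
By (25) and Hölder's inequality the right side is bounded, so $Z<\infty$. Since $\int p_0(s)|x-s|^{\alpha-1}ds\le CZ^{1-\alpha}P_0^\alpha$, we obtain (26) and the first bound in (27).

By (29), $P_0\le2m\log\ell$, and hence $Z\le1$ for small $q$. Therefore $0\le u_0\le CP_0\log(1/P_0)\le Cm\log^2\ell$ on $I_0$. Together with (29) and (30), this gives the second bound in (27). □

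**Theorem 7.** *Let (15) hold, and let (24) hold with $\beta>1/2$. Then*
$$A\sim q\sqrt{\frac2\pi\log\frac1q}\qquad\text{as }q\to0.$$
*For every $z>0$, the conditional probability $\mathbf P(p\ge z/\sqrt\ell\mid u=h)$ tends to $e^{-z^2/2}$.*

**Proof.** Choose $\alpha>1/2$, and set $R=(2P_0/m)^{1/2}$. By Theorem 5, given $B$, the law of $R$ tends to the law with density $Re^{-R^2/2}$.

Consider the typical event of Theorem 6, with $R$ in a fixed compact subset of $(0,\infty)$. There $P_0$ has order $\ell^{-3/2}$, and (27) gives $Z=O(\ell^{-1/2})$. The last term in (26) is therefore $O(\ell^{-1/2-\alpha}\log\ell)=o(1/\ell)$.

Let $x_1$ be a point where $p_0>0$ and (26) holds. Set
$$a=\frac1{t\sqrt\ell},\qquad\tilde p(y)=\sqrt\ell\,p_0(x_1+ay),\qquad\tilde V(y)=\sqrt\ell\,V(x_1+ay).$$
Since $\sqrt\ell\,a^\alpha\log\ell\to0$, relations (25) and (26) become
$$\tilde V(y)=\tilde V(0)-(1+o(1))y+o(|y|^\alpha),\qquad\tilde p^2+\tilde V^2=R^2+o(1)$$
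almost everywhere on $\{\tilde p>0\}$. Hence the support of $\tilde p$ is uniformly bounded, and
$$\tilde p(y)\le\Big[\big(R^2+o(1)-(y-\tilde V(0))^2\big)^+\Big]^{1/2}.$$
But $\int\tilde p\,dy=t\ell P_0=\pi R^2/2$, which is the area of a half-disc of radius $R$. So $\tilde p$ differs by $o(1)$ in $L_1(\mathbb R)$ from a translate of $[(R^2-y^2)^+]^{1/2}$.

Let $\varphi$ be a Lipschitz function with $\varphi(0)=0$. Then $|\int_{I_0}\varphi(\sqrt\ell\,p)dx|\le C\sqrt\ell\,P_0$. By (20), the event $B^c$ contributes $o(q\sqrt\ell)$ to the expectation of this integral, and $P_0/m$ is uniformly integrable given $B$. Since $\mu a\sim q\sqrt\ell/\pi$, we obtain
$$\frac{\mathbf E\varphi(\sqrt\ell\,p)}{q\sqrt\ell}\to\frac1\pi\int_0^\infty Re^{-R^2/2}\int_{-R}^R\varphi\big(\sqrt{R^2-y^2}\big)\,dy\,dR=\sqrt{\frac2\pi}\int_0^\infty\varphi(z)ze^{-z^2/2}dz.$$
Thus $T(z/\sqrt\ell)\sim q\sqrt{2\ell/\pi}\,e^{-z^2/2}$ for each $z>0$. By Theorem 1(iii), $T(s)\le A\le T(s)^2/T(2s)$. Take $s=z/\sqrt\ell$, and let $q\to0$ and then $z\to0$. □

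**Theorem 8.** *Let (15) hold, and let $S$ have a density with*
$$c(1+|k|)^{-3-2\beta}\le S(k)\le C(1+|k|)^{-3-2\beta},\qquad0<\beta\le\tfrac12.$$
*Then, as $q\to0$,*
$$A=q\Big(\log\frac1q\Big)^{\theta+o(1)},\qquad\theta=\frac{3\beta}{2+2\beta}.$$

**Proof.** Condition (24) holds with this $\beta$. By Theorem 5, the event
$$B_1=B\cap\{m/2\le P_0\le2m\}$$
has probability at least $c\mu$, also after intersection with a typical event. Let $\Gamma$ be the length of the set $\{p_0>0\}$.

On $B_1$ typically $Z\le C\ell^{-3\alpha/(2+2\alpha)}\log\ell$, by (27). Since $A\ge\mathbf E\Gamma$ and $\Gamma\ge P_0/Z$, we get
$$A\ge cq\,\ell^{3\alpha/(2+2\alpha)}/\log\ell.$$
Here $\alpha<\beta$ is arbitrary, so the lower bound is proved.

For the upper bound, set $\delta=m\log^3\ell$. By (27), typically $h\ge M_0-\delta$ at every contact point in $I_0$. Divide $I_0$ into $n=\lceil\delta^{-1/(1+\beta)}\rceil$ equal closed intervals $\Delta_i$ with centers $y_i$. We count the intervals on which $h$ reaches the level $M_0-\delta$.

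Take a smooth function $\varphi\ge0$ that equals one on $[-\frac12,\frac12]$ and is supported in $[-\frac32,\frac32]$. Let $\varphi_i(x)=2\delta\varphi(n(x-y_i))$. The lower bound on the density gives
$$\int\frac{|\hat\varphi_i(k)|^2}{S(k)}\,dk\le C\delta^2n^{2+2\beta}\le C.$$
Hence there are $\xi_i\in\mathcal G$ with $\mathbf E[\xi_ih(x)]=\varphi_i(x)$ and $\mathbf E\xi_i^2\le C$.

The variables $\xi_i-\varphi_i(x)h(x)$ are independent of $h(x)$. Also $n\le\ell^2$ and $\delta t\to0$. By rule (R), typically $\max_i\xi_i\le C_1\sqrt{\log\ell}$ for a suitable constant $C_1$. Define
$$E_i=B\cap\Big\{\max_{\Delta_i}h\ge M_0-\delta\Big\}\cap\big\{\xi_i\le C_1\sqrt{\log\ell}\big\}.$$
Let $E_i'$ be the event that $B$ occurs and all maximum points of $h$ on $I_0$ lie within distance $3/(2n)$ of $y_i$. If $h\in E_i$, then $h+\varphi_i\in E_i'$. The Cameron–Martin formula [2] gives
$$\mathbf P(E_i')=\mathbf E\big[1_{E_i'}(h+\varphi_i)\,e^{-\xi_i-\mathbf E\xi_i^2/2}\big]\ge ce^{-C_1\sqrt{\log\ell}}\,\mathbf P(E_i).$$

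At most four of the events $E_i'$ occur simultaneously. Therefore $\sum_i\mathbf P(E_i)\le\mu\ell^{o(1)}$. By Markov's inequality, typically at most $\ell^{o(1)}$ intervals meet the contact set, and so $\Gamma\le\ell^{o(1)}/n$. It follows that
$$\mathbf Ep^2\ge\mathbf E[P_0^2/\Gamma;B_1]\ge\mu m^2n\,\ell^{-o(1)}=q\,\ell^{-\theta-o(1)}.$$
The inequality $A\,\mathbf Ep^2\le2q^2$ completes the proof. □

**Remark.** Densities proportional to $(1+k^2)^{-3/2-\beta}$, rescaled to satisfy (1), have exponentially decaying covariances. For $0<\beta<1$, Theorems 7 and 8 give
$$\lim_{q\to0}\frac{\log(A/q)}{\log\log(1/q)}=\min\Big\{\frac{3\beta}{2+2\beta},\ \frac12\Big\}.$$
So the threshold $\beta=1/2$ in Theorem 7 cannot be lowered. Some decay of $K$ is also necessary there: for a single harmonic, Westergaard's solution [12] gives $A$ of order $\sqrt q$.

## 5. Conclusion and discussion

In physical units, Theorem 7 reads
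$$A\sim\sqrt{\frac8\pi}\;\frac{\bar p}{E^*\sigma}\,\sqrt{\log\frac{E^*\sigma}{\bar p}}.$$
This is the light load formula of Persson [16] with $\sigma^2$ replaced by $\sigma^2/\ell$. The extra factor comes from the logarithmic kernel of plane elasticity. The loaded asperities are $q^{-1+o(1)}$ apart on average, and by Theorem 5 each of them acts as a spring of stiffness $\pi/\ell$.

For the rougher profiles of Theorem 8, the asperity loads obey the same law. The area that carries them, however, is determined by the fine structure of the summits. Thus in the plane problem the mean square slope does not determine even the order of the contact area.

All results concern the half-plane. Bounded bodies, such as the one in [15], are not treated. Theorems 7 and 8 are asymptotic for a fixed profile, and Theorem 8 gives only the exponent. Since the corrections in these theorems are logarithmic, they are compatible with approximate proportionality over a moderate range of loads.
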